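\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\ga}{\gamma}
\newcommand{\ep}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Gal}{\operatorname{Gal}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}\par\nopagebreak\smallskip\noindent}
\begin{document}

\title{Non-existence of a multi-interval Carleman formula\\ for a one-dimensional gas model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The continuum density of a gas with pair repulsion $|x-y|^{-\ga}$, $0<\ga<1$, is given on one interval by Carleman's inversion formula. Chen and Manning asked for a similar formula on $n\ge2$ separated bounded intervals. We prove that there is none. For every such $\ga$, every choice of the intervals and every non-zero polynomial right-hand side, the solution cannot be built from real powers and algebraic functions by finitely many differentiations and definite integrations over semialgebraic domains. It does not help to follow these operations by solving linear differential equations of order less than $n$, whereas order $n$ suffices.
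\end{abstract}

\head{Introduction}
Since the work of Dyson \cite{Dyson}, the probability of a large gap in a spectrum has been estimated by treating the levels as a fluid and computing the energy needed to expel it from the gap. For the logarithmic repulsion of random matrix theory the density of the fluid can be written down on any number of intervals \cite{Mus}. The gas proposed in \cite{AKL,KL} for the levels of a disordered metal at the mobility edge has instead the repulsion $|x-y|^{-\ga}$. Throughout, $0<\ga<1$. In a confining potential $u$, with chemical potential $A$, the density is the solution for $\psi=A-u$ of
\begin{equation}\label{eq}
\int_J\frac{\varphi(y)\,dy}{|x-y|^{\ga}}=\psi(x),\qquad x\in J=\bigcup_{p=1}^nJ_p ,
\end{equation}
where $J_p=(a_p,b_p)$ and $a_1<b_1<\dots<a_n<b_n$ are finite. When $\psi=1$, the solution is a multiple of the Riesz equilibrium measure of $J$. For the single interval $(0,a)$ one has the inversion formula which goes back to Carleman \cite{Carleman},
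\begin{equation}\label{carl}
\varphi(x)=\frac{\rm const}{x^{\alpha}}\,\frac{d}{dx}\int_x^a\frac{t^{2\alpha}\,dt}{(t-x)^{\alpha}}\;
\frac{d}{dt}\int_0^t\frac{\psi(s)\,ds}{s^{\alpha}(t-s)^{\alpha}},\qquad \alpha:=\frac{1-\ga}{2}.
\end{equation}
A gap in the bulk, however, cuts the fluid in two. Chen and Manning \cite{CM} posed the extension of Eq.~(\ref{carl}) to several intervals as an outstanding problem. They avoided it in their own calculation by placing the gap at the end of a half-line.

The one-interval theory has been developed in detail \cite{PS,Riesz,Widom,KvM} and applied to gases at a wall \cite{Keth}. For two intervals there are numerical methods \cite{GCO} and results on the shape of the support \cite{DOSW,DS}. Systems of generalized Abel equations were reduced to matrix Riemann--Hilbert problems in \cite{LW}, and a related integral equation was connected with a Painlev\'e transcendent in \cite{AB}. We know of no earlier result which decides whether a formula like Eq.~(\ref{carl}) exists for $n\ge2$.

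To show that it does not, we have to say what such a formula is. We consider functions defined on a real interval apart from finitely many points. Let $\cC$ be the smallest class of them which contains the powers $x^\nu$ ($x>0$, $\nu$ real) and is closed under differentiation and under the operation
\begin{equation}\label{op}
F(x)=\int_{\Delta_x}P\bigl(g_1(f_1(x,y)),\dots,g_r(f_r(x,y))\bigr)\,dy_1\cdots dy_m ,\qquad g_i\in\cC .
\end{equation}
Here $P$ is a complex polynomial, $\Delta_x$ is the section at $x$ of a semialgebraic set $\Delta\subset\R^{1+m}$, and the $f_i$ are semialgebraic functions on $\Delta$. The integral must converge absolutely for all but finitely many $x$. The case $m=0$ gives sums, products and algebraic substitutions. All constants are arbitrary, so they may depend in any way on $\ga$ and $J$.

Every step of Eq.~(\ref{carl}) is one of these operations. The class contains logarithms, Abelian integrals, and the Euler integrals for hypergeometric functions with real parameters. It also admits principal values, which are derivatives of integrals with a logarithmic kernel.

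We allow further operations afterwards. A {\it chain of order $d\ge1$} on an interval is a sequence $K_0\subset\dots\subset K_l$ of differential fields of meromorphic functions on that interval, with the following properties. The field $K_0$ is generated over $\C(x)$ by finitely many members of $\cC$. Each $K_{i+1}$ is generated over $K_i$ by an algebraic element, by a primitive, or by a solution of a homogeneous linear differential equation of order at most $d$ with coefficients in $K_i$. Quotients, exponentials and quadratures are available already for $d=1$.

\medskip\noindent{\bf Theorem 1.} {\it Let $0<\ga<1$ and $n\ge2$. Let $\psi$ be a polynomial on each $J_p$, not identically zero on $J$. Then Eq.~(\ref{eq}) has exactly one integrable solution $\varphi$, and on no subinterval of $J$ does $\varphi$ belong to a chain of order $n-1$. On each $J_p$ it satisfies a Fuchsian equation of order $n$.}

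\medskip
A finite inversion formula made of the above operations would turn $\psi=1$ into a member of $\cC$. So no such formula exists, not even for one special value of $\ga$ or one symmetric pair of intervals. The theorem applies in particular to the density sought in \cite{CM}, that of the gas with $u(x)=x^2$ and a gap $(-a,a)$.

One might also put exponentials, Bessel functions or complex powers under the integral sign. This suggests the holonomic functions, those whose partial derivatives span a finite-dimensional space over the rational functions. They fail as soon as the formula has to follow one moving endpoint.

\medskip\noindent{\bf Theorem 2.} {\it Fix $0<\ga<1$, $n\ge2$ and all the endpoints except $a_1$. Let $F_1,\dots,F_r$ be holonomic functions of $(x,a_1)$, analytic on a real rectangle $I\times I'$ on which $a_1<b_1$ and $x\in J$. For all but finitely many $a_1\in I'$, no solution $\varphi$ as in Theorem 1 agrees on $I$ with a linear combination of the $F_i(\cdot,a_1)$.}

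\medskip
The use of monodromy to exclude quadratures and equations of lower order is classical \cite{Khov,Singer,vdPS}. By itself it cannot exclude Eq.~(\ref{op}), since the monodromy of Gauss's hypergeometric integral is already non-solvable in general. The further obstruction which we use is familiar in Hodge theory \cite{Del87,Simpson}: every irreducible piece of the monodromy of such an integral preserves a Hermitian form. We shall see that the monodromy of $\varphi$ violates this because $e^{i\pi\ga}$ is not real.

\head{Monodromy of the multi-interval density}
Put $r_j(x)=|(x-a_j)(x-b_j)|^{\alpha}$. We need two facts about one interval. The first \cite{PS} is that if $Q$ is a polynomial, then the potential $\int_{J_j}|x-y|^{-\ga}Q(y)\,dy/r_j(y)$ equals on $\bar J_j$ a polynomial of the same degree. The second is the balayage formula of Riesz \cite{Riesz}, see also \cite[Lemma 3.3]{BDO}:
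\begin{equation}\label{bal}
\frac{\sin\pi\alpha}{\pi}\int_{J_j}\frac{r_j(y)}{r_j(s)\,|s-y|}\,\frac{ds}{|x-s|^{\ga}}=\frac1{|x-y|^{\ga}},
\qquad x\in J_j,\quad y\in\R\setminus\bar J_j .
\end{equation}
A finite measure on $\bar J_j$ whose potential vanishes almost everywhere on $J_j$ is zero. Indeed, on integrating the potential against $Q/r_j$ and using the first fact, we find that all its moments vanish.

Let $\varphi$ satisfy Eq.~(\ref{eq}) almost everywhere. We may even allow it to be a finite measure on $\bar J$. Sweeping the charge of the other intervals onto $J_j$ by Eq.~(\ref{bal}), we see that Eq.~(\ref{eq}) is equivalent to $\varphi=N_j/r_j$ on each $J_j$, where
\begin{equation}\label{sys}
N_j(z)=Q_j(z)-\frac{\sin\pi\alpha}{\pi}\sum_{k\ne j}\sgn(k-j)\int_{J_k}\frac{r_j(y)\varphi(y)}{y-z}\,dy .
\end{equation}
Here $Q_j$ is the polynomial for which $Q_j/r_j$ has potential $\psi$ on $J_j$. The function $N_j$ is holomorphic off $\bigcup_{k\ne j}\bar J_k$, so $|\varphi|$ has a bounded potential. If $\psi=0$ then $\varphi$ has zero energy, and it vanishes because the kernel is strictly positive definite. The system $\varphi=N_j/r_j$ is a compact perturbation of the identity in $L^1(J)$. Existence and uniqueness now follow from the Fredholm alternative.

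To continue $\varphi$ into the upper half-plane, set there, with principal branches,
\[
R_j(z)=(z-a_j)^{\alpha}(z-b_j)^{\alpha},\qquad
\varphi_j=e^{i\pi\alpha}N_j/R_j,\qquad q:=e^{i\pi\ga}=-e^{-2\pi i\alpha}.
\]
Then $\varphi_j=\varphi$ on $J_j$. On $J_k$, $k\ne j$, Plemelj's formula gives
\[
N_j^--N_j^+=2i\sin(\pi\alpha)\sgn(k-j)\,r_j\varphi_k ,
\]
while $r_j/R_j$ equals $1$ if $k>j$ and $-q$ if $k<j$. The jump of $\varphi_j$ is therefore a {\it constant} multiple of $\varphi_k$. It follows that the span $V$ of $\varphi_1,\dots,\varphi_n$ continues, across each component of the real line minus the endpoints, to the corresponding span in the lower half-plane, and conversely. Thus $V$ continues along every path which avoids the endpoints, and closed paths map it to itself.

We let loops based in the upper half-plane act on the column $(\varphi_1,\dots,\varphi_n)^T$, and write $e_k$ for the coordinate vectors. A positive loop round $a_k$ descends to the left of $a_k$ and returns through $J_k$. It multiplies $\varphi_k$ by $-q$, and for $j\ne k$ it replaces $N_j^+$ by $N_j^-$. Since $2ie^{i\pi\alpha}\sin\pi\alpha=-(1+q^{-1})$, its matrix is
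\begin{equation}\label{A}
A_k=I-(1+q)(e_k+w_k)e_k^T,\qquad w_k:=q^{-1}\sum_{j<k}e_j+\sum_{j>k}e_j .
\end{equation}
A positive loop round the whole of $J_k$ multiplies $\varphi_k$ by $q^2$ and fixes the other $\varphi_j$. Its matrix $D_k$, and the matrix $B_k=A_k^{-1}D_k$ of the loop round $b_k$, are
\begin{equation}\label{DB}
D_k=I+(q^2-1)e_ke_k^T,\qquad B_k=I-(1+q)(e_k+qw_k)e_k^T .
\end{equation}
Let $\Gamma$ be the group generated by these matrices. It contains
\[
T_k=D_k^{-1}A_k^2=I+(q^2-1)w_ke_k^T .
\]
Note that $e_k^Tw_k=0$ and $q^2\ne1$. From the powers of $T_k$ we see that $w_ke_k^T$ lies in the Lie algebra of the Zariski closure $\overline\Gamma$. For $j\neq k$, so does
\[
D_jw_ke_k^TD_j^{-1}-w_ke_k^T=(q^2-1)(e_j^Tw_k)\,e_je_k^T ,
\]
and the coefficient on the right is not zero. Therefore
\begin{equation}\label{SL}
\overline\Gamma\supset SL_n(\C).
\end{equation}

The linear relations among the $\varphi_j$ form a subspace invariant under $\Gamma$. It is a proper subspace since $\psi\ne0$, so it is zero by Eq.~(\ref{SL}). Hence $V$ is irreducible of dimension $n$. By Eq.~(\ref{sys}), its members are $O(|z-c|^{-\alpha})$ near an endpoint $c$ and grow at most like a power at infinity. The Wronskian equation with solution space $V$ is then Fuchsian of order $n$. This proves the last assertion of Theorem 1.

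Finally, let $g=T_1^mT_2$ with $m$ an integer. Since $e_2^Tw_1=1$ and $e_1^Tw_2=q^{-1}$,
\[
\tr g=\tr g^{-1}=n+m(q^2-1)^2q^{-1}=n-4mq\sin^2\pi\ga .
\]
The imaginary part of the square of this number is a polynomial in $m$ whose linear coefficient is $-8n\sin^3\pi\ga\ne0$. We conclude that
\begin{equation}\label{nonreal}
\tr g\;\tr g^{-1}\notin\R\qquad\mbox{for some }g\in\Gamma .
\end{equation}

\head{Monodromy of Carleman-type formulae}
We say that a local system on a smooth quasi-projective complex variety is {\it of Hodge type} if each of its composition factors underlies a polarizable complex variation of Hodge structure. Unitary local systems are examples. A polarization is an invariant non-degenerate Hermitian form. Hence every monodromy matrix $M$ of a system of Hodge type satisfies
\begin{equation}\label{herm}
\tr M^{-1}=\overline{\tr M}.
\end{equation}
We quote two results.

\smallskip\noindent(H1) A polarizable complex variation on such a variety is a semisimple local system, and its irreducible summands again underlie polarizable variations \cite[1.12--1.13]{Del87}, \cite[\S4.1]{LL}. Consequently Hodge type is preserved by subquotients, extensions, duals, tensor products and pull-backs.

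\smallskip\noindent(H2) Let $p$ be a regular function on such a variety $X$, and let $W$ be of Hodge type on $X$. For $x$ outside a finite set, the cohomology groups $H^k(p^{-1}(x),W)$ form local systems of Hodge type, and by duality so do the homology groups. For a single variation this is the stability of mixed Hodge modules under direct image. It is due to Saito \cite{Saito}; for arbitrary real local exponents see \cite{Moch,SS}. The general case follows by long exact sequences.

\smallskip
An analytic function on an interval will be called of Hodge type if it continues along all paths in $\C$ minus a finite set, its branches span a finite-dimensional local system of Hodge type, and they have moderate (at most power) growth at the excluded points and at infinity.

\medskip\noindent{\bf Lemma.} {\it The domain of any $F\in\cC$ is divided by finitely many points into intervals on which $F$ is of Hodge type.}

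\medskip\noindent{\it Proof.} The power $x^\nu$ has unitary monodromy. Differentiation preserves moderate growth and replaces the space of branches by a quotient. It remains to treat Eq.~(\ref{op}), assuming the Lemma for the $g_i$.

We first make the data algebraic. Discard a subset of $\Delta$ of lower dimension, which affects only finitely many $x$. By semialgebraic cell decomposition, the rest splits into finitely many open connected pieces on which each $f_i$ is analytic and algebraic. If $f_i$ is constant on a piece, we absorb $g_i(f_i)$ into $P$. Otherwise we may suppose that $f_i$ takes its values in one interval on which $g_i$ is of Hodge type.

Fix a piece. For a suitable non-zero real polynomial $h(x,y)$, the $f_i$ are regular, and avoid the singular points of the $g_i$, on a finite unramified cover $X$ of
\[
\{(x,y)\in\C^{1+m}:\ h(x,y)(1+y\cdot y)\ne0\},
\]
defined over $\R$. We take $h$ to vanish also on the boundary of the piece. After splitting once more along $h=0$, we may assume that $\Delta$ is a connected component of $X(\R)$. The integrand $G$ extends to a many-valued function of moderate growth on $X$. By (H1), its branches span a local system $W$ of Hodge type.

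By Hironaka's theorem, $X$ has a smooth projective compactification over $\R$ on which $x$ extends to a map to the projective line, and whose boundary $D$ has simple normal crossings. Remove finitely many values of $x$, so that the fibres $X_x$ and their boundaries $D_x$ form a locally trivial family of normal crossing pairs. Near a boundary point of $\Delta_x$ there are real coordinates in which $D_x=\{z_1\cdots z_k=0\}$ and $\Delta_x$ is a union of orthants.

We next replace $\Delta_x$ by a compact cycle, by the usual regularization of twisted cycles \cite{AK}. Let
\[
\kappa=h^2/(1+y\cdot y)^{d},\qquad d>\deg h .
\]
This function has no zeros or poles on $X$. It is positive and bounded on $\Delta_x$ and tends to zero at the boundary. In the above coordinates it is therefore a unit times $z_1^{\nu_1}\cdots z_k^{\nu_k}$ with all $\nu_i\ge1$. The integral
\[
F(x,\ep)=\int_{\Delta_x}\kappa^{\ep}G\,dy
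\]
is holomorphic for ${\rm Re}\,\ep>0$, and it tends to $F(x)$ as $\ep\downarrow0$ by dominated convergence.

Pass to the real oriented blow-up along $D_x$, that is, to polar coordinates in the $z_i$. Let $B$ be the preimage of the boundary of $\Delta_x$. Each fibre of $B$ over that boundary is a torus. On it the system $W\otimes\kappa^\ep$ has commuting monodromies $\lambda^{\nu_i}M_i$, where $\lambda=e^{2\pi i\ep}$ and the $M_i$ are the local monodromies of $W$. Over the field $\C(\lambda)$ each $\lambda^{\nu_i}M_i-I$ is invertible. So the tori have no twisted homology, and neither has $B$. The boundary of the chain $\Delta_x$, loaded with $\kappa^\ep G$, thus bounds a chain in $B$. Subtract this chain and push the result into the interior. We obtain a compact twisted cycle $C_x(\ep)$ in $X_x$, with coefficients rational in $\lambda$. By local triviality it may be taken locally constant in the real variable $x$.

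When ${\rm Re}\,\ep$ is large, all branches of $\kappa^\ep G\,dy$ extend continuously by zero to the boundary near $B$. Letting the push tend to zero, we see that the integral over $C_x(\ep)$ equals $F(x,\ep)$. By analytic continuation, $F(x)$ is the constant term of the Laurent expansion of this integral at $\ep=0$.

Taking constant terms commutes with the boundary operator. So $F(x)$ is the integral of $dy$ over a compact cycle with coefficients in the local system $W'$ spanned by the branches of $G(\log\kappa)^j$, for finitely many $j$. This system is a subquotient of the tensor product of $W$ with a unipotent system, and so it is of Hodge type. Transporting the cycle continues $F$ along every path outside a finite set. The space of branches of $F$ is then a subquotient of $H_m(X_x,W')$, which is of Hodge type by (H2). Moderate growth is the regularity theorem for integrals over cycles \cite{Nilsson}, \cite[II.7]{Del70}. \hfill$\square$

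\head{Non-existence of an inversion formula}
We now complete the proof of Theorem 1. Suppose that $\varphi$ lies, on some subinterval, in a chain of order $n-1$. We work with meromorphic germs at a generic point of that subinterval. Enlarge $K_0$ by all the branches of its generators. By the Lemma it becomes the Picard--Vessiot field over $K_{-1}:=\C(x)$ of an equation whose solution space $U$ is of Hodge type. Enlarge each later field by the preceding one and by all the roots, or all the solutions, of the equation which defines it. For $i\ge0$ the extension $K_{i+1}/K_i$ is then Picard--Vessiot, with a group of dimension at most $(n-1)^2$.

Let $E$ be the Picard--Vessiot field of $V$ over $\C(x)$, and put
\[
G_i=\Gal(EK_i/K_i)\subset GL(V).
\]
The group $G_{-1}$ contains the monodromy, so it contains $SL(V)$ by Eq.~(\ref{SL}). By the Galois correspondence \cite{vdPS}, $G_{i+1}$ is a closed normal subgroup of $G_i$, and
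\[
G_i/G_{i+1}=\Gal\bigl((EK_i\cap K_{i+1})/K_i\bigr)
\]
is a quotient of $\Gal(K_{i+1}/K_i)$. If $G_i\supset SL(V)$, then $G_{i+1}$ either contains $SL(V)$ or consists of scalars, because $PGL(V)$ is simple.

Suppose that $G_0$ consists of scalars. Then ${\rm End}\,V$ is a representation of $G_{-1}/G_0$, and hence of $\Gal(K_0/\C(x))$. The latter group acts faithfully on $U$. So ${\rm End}\,V$ is a subquotient of a sum of tensor products of copies of $U$ and $U^*$. Analytic continuation acts through the Galois groups, so the same is true of the monodromy representations. By (H1), ${\rm End}\,V$ is of Hodge type. But a loop with matrix $g$ and the inverse loop both have trace $\tr g\,\tr g^{-1}$ on ${\rm End}\,V$. Eq.~(\ref{herm}) makes this number real, contrary to Eq.~(\ref{nonreal}). Hence $G_0\supset SL(V)$.

At a later step, a scalar $G_{i+1}$ would give $\dim G_i/G_{i+1}\ge n^2-1>(n-1)^2$, which is impossible. By induction $G_l\supset SL(V)$. This group fixes no non-zero vector of $V$, so $\varphi\notin K_l$. Theorem 1 is proved.

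\medskip
To apply this to the bulk model of \cite{CM}, take $u(x)=x^2$ and let $\sigma$ minimize the continuum energy among measures of a given positive mass on $\R\setminus(-a,a)$, $a>0$. It is unique, hence even, and it has compact support. By Frostman's conditions, its potential plus $u$ is at most $A$ on the support, and at least $A$ almost everywhere outside $(-a,a)$. This sum is strictly convex off the support, so the support meets $[a,\infty)$ in a single interval (compare \cite[\S3]{BDO}). Thus $\sigma$ solves Eq.~(\ref{eq}) with $n=2$ and $\psi=A-x^2$. Whatever the width of the gap, its density belongs to no chain of order one.

\medskip
We turn to Theorem 2. The branches of the $F_i$ span a local system $W$ on the complement in $\C^2$ of an algebraic curve. We include in the curve the lines $x=a_p$ and $x=b_p$. Outside a finite set $\Sigma$ of values of $a_1$, which we take to contain the other endpoints, this complement is a locally trivial family of punctured $x$-planes. Transport round a loop in $\C\setminus\Sigma$ preserves the isomorphism class of the restriction of $W$ to a fibre. It therefore permutes the finitely many composition factors of that restriction.

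Suppose that $\varphi$ is a combination of the $F_i(\cdot,a_1)$ for some $a_1\notin\Sigma$. Then the irreducible representation $V$ is one of these factors, so it has a finite orbit under transport.

Let $a_1$ travel through the upper half-plane, once round $a_2$, and back, avoiding $\Sigma$. On the plane punctured at the endpoints this is the Dehn twist about the loop with matrix $g=A_1A_2$. With the appropriate orientation, its $m$th power conjugates $A_1$ and $A_2$ by $g^m$ and fixes $B_2$. Hence the numbers $\tr(B_2\,g^mA_2g^{-m})$ take only finitely many values.

These matrices differ from $I$ only in the first two columns, so it is enough to use their upper left $2\times2$ blocks. By Eqs.~(\ref{A}) and (\ref{DB}) the blocks are
\[
g=\begin{pmatrix}-q&1+q\\-1-q&2+q^{-1}\end{pmatrix},\qquad
A_2=I-(1+q)\,v\,e_2^T,\qquad B_2=I-(1+q)\,v'e_2^T,
\]
with $v=(q^{-1},1)^T$ and $v'=(1,1)^T$. Therefore
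\begin{equation}\label{twist}
\tr(B_2\,g^mA_2g^{-m})={\rm const}+(1+q)^2\,(e_2^Tg^mv)\,(e_2^Tg^{-m}v').
\end{equation}
The eigenvalues of $g$ are $q\mu^{\pm1}$, where $\mu+\mu^{-1}=q^{-2}+2q^{-1}-1$. This has imaginary part $-2\sin\pi\ga\,(1+\cos\pi\ga)\ne0$, so we may take $|\mu|>1$. The row $e_2^T$ is not a left eigenvector of $g$. Also
\[
gv=(q,1)^T,\qquad gv'=(1,\,1-q+q^{-1})^T ,
\]
so neither $v$ nor $v'$ is an eigenvector. Each of the last two factors in Eq.~(\ref{twist}) thus grows like $|\mu|^m$. This contradiction proves Theorem 2.

\medskip
Theorem 1 is sharp in several respects. Its conclusion fails for one interval, by Eq.~(\ref{carl}). It fails for the logarithmic kernel \cite{Mus}, which corresponds to $q=1$ and $T_k=I$. The order $n-1$ cannot be raised. Since the solutions for fewer than $n$ intervals, with polynomial data, satisfy equations of order less than $n$, adjoining them to a chain does not help: each additional interval brings a new transcendental function.

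It is also essential that the formula be finite. Integrating Eq.~(\ref{bal}) against $1/r_j$ shows that balayage from one interval onto another loses at least a fixed fraction of the mass. For $n=2$ the iteration of Eq.~(\ref{sys}), started from zero, therefore converges geometrically in $L^1$, and every iterate belongs to $\cC$.

Our results concern the density as a function of position. They do not decide whether the free energy of the gap, as a function of its width, could still have a closed form. They do show that such a form cannot be reached by first finding the density through a formula like Carleman's.

\end{document}
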